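# A Law of Demand for Information under Unlimited Repurchase

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who buys Gaussian information only once typically has a demand curve that jumps. Moscarini and Smith (1998) suggested that a standing option to buy more would cure this. We prove that it does, and locate every exception, for problems with finitely many states and actions. Information is perfectly divisible, and its log-likelihood ratios have a nonsingular Brownian part. The buyer may be patient, as in Wald, or impatient with convex costs. Quantity means expected discounted total purchases.

With at least three states and $k$ actions, demand is continuous at every price for all but at most $k-2$ full-support priors. It is strictly decreasing wherever it is positive. Away from the exceptional priors, the value of information is therefore strictly concave and continuously differentiable over the quantities demanded. Two-state problems behave worse: demand can jump at up to $k-2$ prices, for whole intervals of priors.

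For Gaussian signals, smooth costs and payoffs without ties, we find the slope of demand at all but finitely many prices. We also show that the law fails if the number of purchases is capped, or if a Gaussian signal is degenerate.

## 1. INTRODUCTION

Price theory has had trouble with information since Radner and Stiglitz (1984). A very small amount of it almost never changes a decision, so its marginal value starts at zero and must rise before it falls. First order conditions then fail to identify the optimum, and demand drops abruptly to zero as the price rises.

Moscarini and Smith (1998, hereafter MS) proposed a way out. In their continuous time version of Wald's (1947) problem, a first order condition does determine the level of experimentation. They suggested that this reflects a general principle: information is a well-behaved good when the decision maker (DM) can always return for more. They left this to future work, and we know of no proof beyond two states.

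The claim needs care. The value of an *expected* quantity is weakly concave for a trivial reason, since the DM can randomize. But a lottery only replaces a nonconcavity by a linear piece, and demand still jumps. The real question is whether repurchase removes the linear pieces.

We answer it for every problem with finitely many states and actions. The information source may mix Brownian noise with jumps, provided that the Brownian part moves beliefs in every direction. We measure quantity by expected discounted total purchases, and make no claim about the purchase of a single period.

Our first and main result is the law of demand. With three or more states, demand never jumps below the choke price, at which the DM ceases to buy. It also falls continuously to zero at that price, except at no more than $k-2$ priors, where $k$ is the number of actions. The source of trouble is a compromise action, which the DM uses only when information is dear. We prove that the stopping region of such an action first appears at a single belief, if it first appears at full-support beliefs at all. With three or more states, the posterior misses that belief. With two states it cannot, so the customary two-state model is the badly behaved case.

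Second, we compute the slope of demand for Gaussian signals, under mild regularity conditions. For Wald's DM, the sensitivity of demand to the log price equals half the mean squared sensitivity of demand to beliefs at the moment of stopping.

Finally, we show that two hypotheses are needed. With Gaussian signals, any finite cap on the number of purchases restores the Radner–Stiglitz jump. And if a Gaussian signal fails to move beliefs in some direction, demand can jump at a continuum of priors.

## 2. THREE RELATED LITERATURES

### 2.1 The Static Value of Information

Chade and Schlee (2002) and De Lara and Gilotte (2007) give general conditions for a zero initial marginal value. Keppo, Moscarini and Smith (2008) solve the one-shot Gaussian problem with two states and two actions, jump included. For general finite problems, Moscarini and Smith (2002) show that the marginal value *eventually* falls, which yields a law of demand at low prices. Whitmeyer (2024) obtains weak concavity when the DM designs any experiment of a given size. Our law covers all prices, for a fixed sampling technology.

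### 2.2 Sequential Sampling

Convexity of the stopping regions goes back to Arrow, Blackwell and Girshick (1949). With two states, Brownian signals and no discounting, the problem has an explicit solution (Shiryaev 1978) and a static equivalent (Morris and Strack 2019). That case of our results can be read off from theirs. With more states, the known formulae for expected sample size are asymptotic (Dragalin, Tartakovsky and Veeravalli 2000). Li and Liu (2026) pursue another suggestion in MS, ranking experiments under sequential sampling at small costs or large budgets.

### 2.3 Indices and Free Boundaries

Our choke price is a Gittins index. Describing the earliest and latest optimal stopping times by its level crossings is a known device (El Karoui and Karatzas 1994; Bank and Föllmer 2003). The new step is to determine when these times differ. It rests on a strict convexity lemma in the spirit of Caffarelli and Friedman (1985), though our proof is probabilistic and allows jumps. The slope formula uses Caffarelli's (1977) regularity theorem. It is a relative of the formulae for moving free boundaries in Schaeffer (1975) and Serfaty and Serra (2018).

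## 3. THE MODEL

### 3.1 Decisions and Signals

**A. The Final Decision.** There are $m\ge2$ states and $k\ge2$ actions. Action $a$ pays $\pi_a^\theta$ in state $\theta$, and so $\pi_a(p)=\sum_\theta p_\theta\pi_a^\theta$ at belief $p$. Actions with the same payoff vector are identified. Put $\pi=\max_a\pi_a$ and assume $\pi\ge0$, as is true when a null action is available.

Priors have full support unless we say otherwise. Let $\Pi_a$ be the open set of full-support beliefs at which $a$ is the only best action.

**B. The Source.** Information comes in a continuous amount $s\ge0$. Its laws $P_\theta$ are mutually absolutely continuous on the record of the first $s$ units. Let $\Lambda_s\in\mathbb R^{m-1}$ be the log-likelihood ratios against state $m$. Successive units are i.i.d. given the state, so that $\Lambda$ is a Lévy process under each $P_\theta$. The log-odds of the posterior $p_s$ are those of the prior plus $\Lambda_s$.

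**(★)** *The Brownian part of $\Lambda$ has a nonsingular covariance matrix.*

The source is *Gaussian* if the DM observes $\mu_\theta s+W_s$, for a standard Brownian motion $W$ in $\mathbb R^d$. Then (★) says that the means $\mu_\theta$ are affinely independent. This holds in MS, and it holds for generic means when $d\ge m-1$. Any source satisfies (★) once an arbitrarily weak independent signal of this kind is added to it.

### 3.2 Buying Information

The DM samples at an intensity $n$ in a compact interval $I\subset(0,\infty)$, possibly a single point. She bears a continuous, strictly convex flow cost $c(n)\ge0$, and discounts at rate $r\ge0$. She also pays a price $\rho>0$ per unit of information.

We index events by the amount $s$ bought so far. A *policy* consists of an adapted intensity $(n_s)$, a stopping time $\tau$ with $E\tau<\infty$, and a final action $\alpha$. Since $ds$ units take time $ds/n_s$, the discount factor is $e^{-R_s}$, where $R_s=\int_0^s(r/n_u)\,du$. The policy's gross payoff and its *quantity* are
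$$U=E\Big[e^{-R_\tau}\pi_\alpha(p_\tau)-\int_0^\tau e^{-R_s}\frac{c(n_s)}{n_s}\,ds\Big],\qquad Q=E\int_0^\tau e^{-R_s}\,ds .$$
The value is $v(p,\rho)=\sup\,(U-\rho Q)$, which is convex in each argument. *Demand* $D(p,\rho)$ is the set of quantities of optimal policies. It *jumps* where it has more than one element.

Let $f(w)$ be the minimizer of $(c(n)+w)/n$ over $I$, and $\xi(w)\ge0$ the minimum. The minimizer is unique and continuous in $w$, because the objective is strictly convex in $1/n$.

*Wald's DM* has $r=0$, $I=\{1\}$ and $c=0$, so $Q$ is her expected sample size. The impatient DM of MS is also covered when $\pi>0$ or $c(0)>0$. Her optimal intensity then stays in a compact subinterval of $(0,\infty)$, and $f$ and $\xi$ are the functions so named in MS.

## 4. THE LAW OF DEMAND

### 4.1 Why Repurchase Helps, and Where It Might Not

Demand jumps when the DM reaches, with positive probability, a belief at which she is indifferent between stopping and buying a positive amount. On the edge of a stopping region with an interior, this cannot occur. Noise pushes her inside at once, and there she strictly prefers to stop.

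The danger is a stopping region with no interior. As the price rises, a compromise action eventually comes into use. If its region first appeared as a wall across the belief simplex, the posterior would strike that wall, and demand would jump at an open set of priors. We must show that no such wall exists.

### 4.2 The Choke Price

Define $\gamma(p)=\inf\{\rho>0:v(p,\rho)=\pi(p)\}\in[0,\infty]$. Stopping at $p$ is optimal iff $\gamma(p)\le\rho$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Choke Price).** *The function $\gamma$ is lower semicontinuous on the closed simplex.*

*(a) Given (★), $\gamma=\infty$ at any full-support belief with two best actions.*

*(b) $\gamma$ is finite and continuous at any belief, of any support, with only one best action.*

*(c) Suppose that one action is best at both $p$ and $q$, and $\gamma(p),\gamma(q)\le\rho$. Let $p^t=(1-t)p+tq$ with $0\le t\le1$, and suppose $q\ge\kappa p^t$ coordinatewise. Then*
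$$\gamma(p^t)\le\rho-t\kappa\,(\rho-\gamma(q)).$$

So under (★), $\gamma$ maps full-support beliefs continuously into $[0,\infty]$. Put
$$T(\rho)=\inf\{s:\gamma(p_s)\le\rho\},\qquad T^\circ(\rho)=\inf\{s:\gamma(p_s)<\rho\}.$$

**Lemma 2 (Optimal Policies).** *It is optimal to sample at intensity $f(rv(p_s,\rho))$, stop at either $T$ or $T^\circ$, and take a best action. Every optimal policy uses this intensity, and satisfies $T\le\tau\le T^\circ$. Demand is single-valued at $(p,\rho)$ iff $T=T^\circ$ a.s. In that case it is jointly continuous at $(p,\rho)$ and equals $-\partial v/\partial\rho$.*

A prior supported on a subset of the states defines a *subproblem*. If the subset has at least two states, the subproblem inherits (★). Lemma 2 remains true there for policies that watch the whole signal record.

### 4.3 Where the DM Is Indifferent

For each action with $\Pi_a\ne\emptyset$, let $\rho_a=\inf_{\Pi_a}\gamma$. Call $a$ *critical* if this infimum is positive and attained. Call the DM *indifferent* at $(p,\rho)$ if $T=0$ but $T^\circ>0$ with positive probability.

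**Lemma 3 (Strict Convexity).** *Assume (★). Fix $\rho$, and let $O$ be the set of full-support beliefs with $\gamma<\rho$. Then $v(\cdot,\rho)$ is not affine on any nontrivial segment whose midpoint has full support and lies outside the closure of $O$.*

**Lemma 4 (Indifference).** *Assume (★). For each critical action $a$, the infimum $\rho_a$ is attained at exactly one belief $p_a$. The DM is indifferent at the pairs $(p_a,\rho_a)$, and nowhere else.*

We prove the two lemmas together, by induction on $m$.

*Proof that Lemma 3 implies Lemma 4, for the same $m$.* Let $a$ be critical and $\rho=\rho_a$. By Lemma 1(c), the minimizers of $\gamma$ in $\Pi_a$ form a convex set, on which $v=\pi_a$ is affine. The open set $\Pi_a$ misses $O$, and so it misses the closure of $O$. By Lemma 3, there is only one minimizer $p_a$. Starting there, $T=0$, while $T^\circ$ is at least the exit time from $\Pi_a$. So the DM is indifferent.

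At any other pair with $T=0$, either $\gamma(p)<\rho$ or $\gamma(p)=\rho$. In the first case $T^\circ=0$. In the second, $p$ lies in some $\Pi_a$ by Lemma 1(a), and $\rho>\rho_a$. Then $O\cap\Pi_a$ is open and nonempty. By Lemma 1(c), it contains the open segment from $p$ to each of its points. So in log-odds it contains a truncated open cone with vertex $p$. The posterior enters such a cone at once (Claim 1(a), Appendix A), and again $T^\circ=0$. ∎

*Proof of Lemma 3, given Lemma 4 for fewer states.* Extend $v$ homogeneously to nonnegative weight vectors $w$, and identify $w$ with the belief proportional to it. Then $v(w)$ is the supremum of $\ell\cdot w$ over the vectors $\ell$ of net payoffs that policies earn in the $m$ states. Products of vectors are taken coordinatewise.

Suppose that $v$ is affine on $\{p(1+tz):|t|\le1\}$, where $z$ is not constant and every $|z_\theta|<1$. Among the full-support beliefs outside the closure of $O$, let $C$ be the connected component containing $p$.

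**Step 1: Flatness spreads over $C$.** Consider the optimal policy for $p$ that stops at $T^\circ$. Its payoff is linear in the prior, is at most $v$, and equals $v$ at $p$. So it is optimal all along the segment.

On the event $T^\circ>1$, its continuation after one unit is therefore a.s. optimal at each of $w$, $w(1+z)$ and $w(1-z)$. Here $w$ is $p$ multiplied by the observed likelihoods. The continuation payoff is linear in the weights, and so
$$v(w(1+z))+v(w(1-z))=2v(w).\tag{1}$$
With positive probability, the posterior closely follows any given path in $C$ (Claim 1(b)). Hence (1) holds on a dense subset of $C$, and by continuity on all of $C$. By convexity, $v$ is affine on $\{w(1+tz):|t|\le1\}$ for every $w\in C$.

**Step 2: Iteration reaches two faces of the simplex.** We first show that $w(1+tz)\in C$ whenever $w\in C$ and $|t|<1$. If not, some such point lies in the closure of $O\cap\Pi_b$, for some action $b$. There $v=\pi_b$. But $v-\pi_b$ is affine and nonnegative on the segment, so it vanishes at $w$ too. Lemma 1(c) then puts $w$ in the closure of $O\cap\Pi_b$, contrary to $w\in C$.

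Now fix $w\in C$. Let $\tau$ be the time $T^\circ$ for this prior, and $\ell$ the payoff vector of the associated policy. Note that $\tau>0$ a.s. Applying Step 1 repeatedly, $\ell$ attains $v$ at
$$w(1+z/2)^j\quad\text{and}\quad w(1-z/2)^j\qquad\text{for all }j\ge1 .$$
Let $G$ be the set of states where $z$ is largest, and $G'$ the set where it is smallest. These sets are disjoint. After rescaling, the two sequences converge to the restrictions $w_G$ and $w_{G'}$. As $v$ is lower semicontinuous, *the same policy is optimal at both $w_G$ and $w_{G'}$.*

**Step 3: No policy serves both faces.** A DM who knows the state strictly prefers not to sample. So $G$ and $G'$ each contain at least two states. This is already a contradiction if $m\le3$.

Otherwise, apply Lemma 4 to the subproblem on $G'$. Since $C$ is open, we may choose $w$ so that the DM is not indifferent at $w_{G'}$. As $\tau>0$ is optimal there, $\gamma(w_{G'})>\rho$. In the subproblem on $G$, the open set $\{\gamma<\rho\}$ is nonempty, because its $T^\circ$ is finite.

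The odds within $G$ and the odds within $G'$ can be varied independently. By Claim 1(b), the following two events occur together with positive probability:

- the posterior on $G$ has $\gamma<\rho$ at $s=1$;
- the posterior on $G'$ has $\gamma>\rho$ for all $s\le2$.

By Lemma 2, the first forces $\tau\le1$ and the second forces $\tau\ge2$. Both implications hold a.s. in every state, since the laws of finite records are equivalent. This is a contradiction. ∎

### 4.4 The Demand Curve

**Proposition 1 (The Law of Demand).** *Assume (★).*

*(a) Demand is positive and strictly decreasing for $\rho<\gamma(p)$, and zero for $\rho>\gamma(p)$.*

*(b) At most $k-2$ actions are critical. An action that is uniquely best in some state is not critical.*

*(c) If $m\ge3$, demand is single-valued and jointly continuous at every $(p,\rho)$ except the pairs $(p_a,\rho_a)$ of the critical actions. At those pairs it jumps.*

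*(d) If $m=2$, demand is single-valued and jointly continuous at every price except the prices $\rho_a$ of the critical actions. For a Gaussian source, it jumps at such a price for every prior in $\Pi_a$.*

*Proof.* (a) Convexity of $v$ in $\rho$ gives weak monotonicity, and Lemma 2 gives the signs. Suppose that one quantity is demanded at both $\rho_1<\rho_2<\gamma(p)$. Then one policy is optimal at both prices, so $T(\rho_1)\le T^\circ(\rho_2)$ a.s.

Let $\bar\rho=(\rho_1+\rho_2)/2$. Some full-support belief has $\gamma\le\rho_1$, as $T(\rho_1)$ is finite. So some path from $p$ reaches $\gamma=\bar\rho$ without going lower. With positive probability the posterior follows it closely, and then $T^\circ(\rho_2)<T(\rho_1)$. This is a contradiction.

(b) At a vertex of the simplex, $\gamma=0$. If $a$ is uniquely best there, then $\rho_a=0$ by Lemma 1(b). If one action is best everywhere, then $\gamma\equiv0$ and no action is critical.

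Otherwise two actions tie at some full-support belief, where $v>\pi$ at every price. The policy that stops at $T^\circ$ must then use at least two actions. So at least two actions have $\rho_a<\rho$, however small $\rho$ is.

(c), (d) By the strong Markov property and Lemma 4, a.s. $T<T^\circ$ iff $p_T=p_a$ and $\rho=\rho_a$ for a critical action $a$. If $m\ge3$, the posterior a.s. never visits $p_a$ at a positive $s$ (Claim 1(c)). So it must have started there. If $m=2$ and the source is Gaussian, then from any prior in $\Pi_a$ the posterior hits $p_a$ before leaving $\Pi_a$, with positive probability. Now apply Lemma 2. ∎

In particular, demand never jumps in a two-action problem, or in a test among any number of simple hypotheses.

**Remark.** Critical actions do exist. For Wald's DM, take any action for which $\Pi_a$ is nonempty and bounded away from the boundary of the simplex. Then $\gamma$ is positive on $\Pi_a$ and infinite on its boundary, so $a$ is critical. With two states, a null action that is best only at intermediate beliefs is an example.

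### 4.5 The Value of Information

Let $V(q)=\sup\{U:Q=q\}$ be the value of the quantity $q$, and let $\bar q=\lim_{\rho\downarrow0}D(p,\rho)$.

**Proposition 2 (Diminishing Marginal Value).** *Assume (★) and $\gamma(p)>0$. Suppose either that no action is critical, or that $m\ge3$ and $p$ is none of the $p_a$. Then $V$ is strictly increasing, strictly concave and continuously differentiable on $(0,\bar q)$. Its derivative is the inverse demand curve, which falls from $\gamma(p)$ to zero.*

*For Wald's DM with no dominant action, $\gamma(p)>0$ and $\bar q=\infty$ at every prior.*

*Proof.* Demand is a continuous, strictly decreasing map of $(0,\gamma(p))$ onto $(0,\bar q)$. If $\gamma(p)=\infty$, it tends to zero because $\rho D\le\max\pi$. When $q=D(p,\rho)$, we have $V(q)-\rho q=v(p,\rho)\ge V(q')-\rho q'$ for every $q'$. So inverse demand is a continuous, strictly decreasing, positive supergradient of $V$. This proves the first part.

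For Wald's DM with no dominant action, a fixed sample has positive value by Claim 1(b). Thus $\gamma>0$ at every full-support belief. Along any bounded stretch of the posterior path, $\gamma$ is then bounded away from zero. Hence $T(\rho)\uparrow\infty$ as $\rho\downarrow0$. ∎

The first order condition $V'(q)=\rho$ is thus necessary and sufficient at every price below the choke price.

### 4.6 The Slope of Demand

Let the source be Gaussian. Use linear coordinates for the log-odds in which $\Lambda$ has identity covariance. Write $\nabla D$ for the gradient of demand in these coordinates, taken from inside the continuation region. In the two-state notation of MS, $\frac12|\nabla D|^2=\Sigma(p)D_p^2$.

**Proposition 3 (Slope).** *Let the source be Gaussian and satisfy (★). Assume that no two actions pay the same in any state, and that $y\mapsto f(ry)$ is $C^1$ on the range of $\pi$. Then outside a finite set of prices that does not depend on $p$, demand is continuously differentiable in $\rho<\gamma(p)$, and*
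$$-\frac{\partial D}{\partial\rho}=E\left[e^{-R_T}\frac{|\nabla D(p_T)|^2}{2\,[\rho+\xi(r\pi(p_T))]}+\int_0^Te^{-R_s}\,\frac{r^2f'(rv)}{f(rv)^2}\,D(p_s)^2\,ds\right]>0,\tag{2}$$
*where $v=v(p_s,\rho)$. For Wald's DM, this reads*
$$-\rho\,\frac{\partial D}{\partial\rho}=\tfrac12\,E\,|\nabla D(p_T)|^2 .$$

The proof is in Appendix B. The two terms in (2) are the two margins on which the DM economizes. A higher price makes her stop sooner. It also lowers her value, and with it her cost of delay, so she samples more slowly. The condition on $f$ holds in MS when $c''$ is continuous and positive.

**Remark.** The exceptional prices cannot be dropped. Take Wald's DM, a Gaussian source, three states and a critical action $a$. By (4) below, the stopping region at price $\rho_a+\delta$ contains a disc around $p_a$ of radius proportional to $\delta$. From a fixed prior in $\Pi_a$, a planar diffusion hits this disc before leaving $\Pi_a$ with probability at least a constant times $1/\log(1/\delta)$. Demand falls by at least that order. So at priors in $\Pi_a$ other than $p_a$, it is continuous but not Hölder continuous.

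## 5. THE LIMITS OF THE LAW

### 5.1 Finitely Many Purchases

Allow Wald's DM at most $K$ batches, the size of each chosen after seeing the earlier ones. Let $v_K$ be her value, and measure her demand by the subgradients $-\partial v_K/\partial\rho$. The case $K=1$ is the static problem.

**Proposition 4 (Capped Repurchase).** *Consider Wald's DM with a Gaussian source satisfying (★). Suppose that no action is dominant, and that only one action is best at $p$.*

*(a) For every finite $K$, demand jumps at its choke price.*

*(b) If $D(p,\cdot)$ has no jump, then capped demand converges to it as $K\to\infty$, uniformly on compact price intervals.*

So MS were right to insist that the option never expire.

### 5.2 Degenerate Signals

**Proposition 5 (Necessity of (★)).** *Let the source be Gaussian, with means that are affinely dependent but not all equal. Then there is a problem with $m+1$ actions in which demand jumps at a continuum of priors.*

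Among informative Gaussian sources with $m\ge3$, condition (★) is therefore necessary and sufficient for every problem to have only finitely many exceptional priors. Both propositions are proved in Appendix C.

## 6. CONCLUSION

**Summary.** In finite decision problems satisfying (★), unlimited repurchase makes the total demand for information behave as price theory would wish. With three or more states, the Radner–Stiglitz jump survives at no more than $k-2$ priors.

**Robustness.** Propositions 1 and 2 use (★) only through the three path properties in Claim 1. They cover patient and impatient buyers, and sources with jumps. Proposition 3 is proved only for Gaussian sources.

**An Open Question.** A scalar Gaussian signal about three or more states violates (★). The jumps in Proposition 5 all occur at the choke price. We do not know when demand for such a signal is continuous at lower prices. Nor do we treat infinitely many states or actions.

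## APPENDICES

Throughout, $C$ denotes a finite constant that may change from line to line.

## A. FOUNDATIONS

### A.1 Three Properties of the Source

**Claim 1.** *Given (★), the following hold under each $P_\theta$.*

*(a) As $s\downarrow0$, $\Lambda_s/\sqrt s$ converges in law to a nondegenerate Gaussian. Hence $\Lambda$ a.s. enters any open cone with vertex $0$ at once.*

*(b) For any continuous path starting at $0$, defined on a bounded interval, $\Lambda$ stays within any given distance of it with positive probability.*

*(c) If $m\ge3$, then for each $y$, a.s. $\Lambda_s\ne y$ for all $s>0$.*

*Proof.* These facts are classical, and we give short arguments. Write $\Lambda=B+J$, where $B$ is the Brownian part and $J$ is independent of $B$.

(a) The characteristic exponent of $J$ grows less than quadratically, so $J_s/\sqrt s\to0$ in probability. Blumenthal's zero-one law gives the second assertion.

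(b) With positive probability, $J$ has no jump larger than $\varepsilon$ on the interval. Its path is then within $3\varepsilon$ of a member of a fixed countable family of polygonal paths starting at $0$. So one such member $\phi$ is this close to $J$ with positive probability. Independently, $B$ stays close to the target path minus $\phi$ with positive probability.

(c) Let $d=m-1\ge2$ and $0<s_0<s_1$. For $s\ge s_0$, the density of $\Lambda_s$ is bounded. So the expected time spent within $\varepsilon$ of $y$ during $[s_0,s_1+1]$ is at most $C\varepsilon^d$.

For some $\delta\in(0,1)$, we have $P_\theta(|J_s|\le\sqrt s)\ge\frac12$ when $s\le\delta$. Hence $P_\theta(|\Lambda_s|<\varepsilon)\ge\varepsilon^ds^{-d/2}/C$ for $\varepsilon^2\le s\le\delta$. By the strong Markov property, the probability of visiting $y$ during $[s_0,s_1]$ is at most $C/\int_{\varepsilon^2}^\delta s^{-d/2}ds$. This tends to zero with $\varepsilon$. ∎

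### A.2 Proof of Lemma 1

By truncation, bounded stopping times suffice in the definition of $v$. So $v$ is a supremum of linear functions on the closed simplex, and is lower semicontinuous. Hence each set $\{\gamma\le\rho\}=\{v=\pi\}$ is closed.

Let $a$ be best at $p$. For a bounded policy, both $N_p=U_p-\pi_a(p)$ and $Q_p$ are linear in the prior. The choke price $\gamma(p)$ is the least $\gamma\ge0$ such that $N_p\le\gamma Q_p$ for all these policies.

(c) We have $N_{p^t}\le\rho Q_{p^t}-t(\rho-\gamma(q))Q_q$, and $Q_q\ge\kappa Q_{p^t}$.

(a) Let $b$ tie with $a$. Then $\pi_b-\pi_a$ has a nonzero gradient at $p$. By Claim 1(a), a small sample of fixed size $s$ gains at least $\sqrt s/C-Cs$, while $Q\le s$.

(b) Choose $\varepsilon$ so that, for all priors near $p$, action $a$ remains best while $|\Lambda|<\varepsilon$. Let $\tau_0$ be the smaller of $1$ and the first $s$ with $|\Lambda_s|\ge\varepsilon$. For these priors we may confine attention to policies that choose $a$ when $\tau<\tau_0$.

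Apply Dynkin's formula to a smooth nonnegative function that vanishes at $0$ and equals $1$ outside the $\varepsilon$-ball. Together with Markov's inequality for the case $\tau_0=1$, it gives $P_\theta(\tau\ge\tau_0)\le CE_\theta[\tau\wedge\tau_0]$. Likelihood ratios are bounded before $\tau_0$. So for any two states,
$$N_\theta\le C\big(E_\theta[\tau\wedge\tau_0]+P_\theta(\tau\ge\tau_0)\big)\le CE_\theta[\tau\wedge\tau_0]\le CE_{\theta'}[\tau\wedge\tau_0]\le CQ_{\theta'} .\tag{3}$$
Thus $\gamma(p)$ is finite.

Every belief near $p$ has the form $p^t=(1-t)p+tq$ with $t$ small. By (3), $N_{p^t}\le(1-t)\gamma(p)Q_p+CtQ_{p^t}$, and so
$$\gamma(p^t)\le\gamma(p)+Ct.\tag{4}$$
With lower semicontinuity, this proves continuity. ∎

### A.3 Proof of Lemma 2

This is the standard verification argument, simplified because intensity does not affect the law of $(p_s)$. By dynamic programming, the discounted value net of costs is a supermartingale under every choice of intensity. Take the intensity $f(rv)$, integrate by parts, and apply the Doob–Meyer decomposition. This gives
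$$v(p_s)=v(p)+\int_0^s[\rho+\xi(rv(p_u))]\,du+M_s-H_s,\tag{5}$$
where $M$ is a martingale and $H$ is increasing. The process $H$ is continuous, as $\Lambda$ has no predictable jumps. Integrating by parts again, any policy falls short of $v(p)$ by
$$E\left[e^{-R_\tau}(v-\pi_\alpha)(p_\tau)+\int_0^\tau e^{-R_s}\Big\{\Big(\frac{c(n_s)+rv}{n_s}-\xi(rv)\Big)ds+dH_s\Big\}\right].\tag{6}$$
Every term is nonnegative. In a subproblem, the posterior is Markov for the whole signal record, so (6) also holds for policies that watch that record.

By (6), nearly optimal policies rarely stop within a fixed horizon before $v-\pi$ first falls to $\varepsilon$. They also accrue little $H$. Hence $H$ vanishes until that time. Letting $\varepsilon\downarrow0$ and using quasi-left continuity, we get $H=0$ on $[0,T]$. Then (5) gives $ET\le\max\pi/\rho$, and (6) shows that $T$ is optimal. It also shows that every optimal policy has intensity $f(rv)$ and $\tau\ge T$.

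As $\rho'\uparrow\rho$, we have $T(\rho')\downarrow T^\circ(\rho)$. By right continuity and dominated convergence, $T^\circ$ is optimal too. Next, suppose that a policy runs past $T(\rho')$ with positive probability, for some $\rho'<\rho$. Stopping it at $T(\rho')$ loses nothing at price $\rho'$, by (6), and strictly lowers $Q$. This is a strict gain at price $\rho$. So optimal policies have $\tau\le T^\circ$.

As $\rho'\downarrow\rho$, quasi-left continuity gives $T(\rho')\uparrow T(\rho)$. So the quantities of $T^\circ$ and $T$ are the left and right limits of demand. Their negatives are the one-sided derivatives of the convex function $v(p,\cdot)$, and they agree iff $T=T^\circ$ a.s. Joint continuity at such a point follows from the continuity of $v$ and Theorem 24.5 of Rockafellar (1970). ∎

## B. THE SLOPE: PROOF OF PROPOSITION 3

In the coordinates of §4.6, the posterior has generator $\mathcal L=\frac12\Delta+b\cdot\nabla$, with $b$ smooth and bounded. Also $\mathcal L\pi_a=0$. Put $\mathcal E_\rho=\{\gamma>\rho\}$ and $S_\rho=\{\gamma\le\rho\}$.

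By convexity, $v(p_s)$ is a submartingale. With (5), this gives $0\le\mathcal Lv\le\rho+\xi(rv)$ in the sense of distributions, and the upper bound is attained in $\mathcal E_\rho$. So $v$ is locally in every $W^{2,q}$ with $q<\infty$, and $u_a=v-\pi_a\ge0$ solves
$$\mathcal Lu_a=[\rho+\xi(rv)]\,1_{\mathcal E_\rho}\quad\text{a.e.}\tag{7}$$
By Harnack's inequality, $u_a(x)\le C|x-y|^2$ whenever $u_a(y)=0$ and $|x-y|\le1$.

The exceptional prices are the numbers $\rho_a$ of the full problem and of all its subproblems. Fix any other price $\rho_0$. Choose $\kappa$ so that $[\rho_0-2\kappa,\rho_0+\kappa]$ consists of positive, unexceptional prices. At these prices $D$ is single-valued and continuous, by Proposition 1. It is bounded, vanishes on $S_\rho$, and solves
$$\mathcal LD=h_\rho D-1\ \text{ in }\mathcal E_\rho,\qquad h_\rho=r/f(rv(\cdot,\rho)).$$
Below, $|\rho-\rho_0|<\kappa$.

**Claim 2.** *For small $\delta>0$, $D(y,\rho-\delta)\le C\delta$, uniformly in $\rho$ and in $y\in S_\rho$.*

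*Proof.* Fix $a$. The beliefs of any support at which $v(\cdot,\rho_0+\kappa)=\pi_a$ form a compact set. Let $p$ be one of them, with support $F$. Since payoffs have no ties, Lemma 1(a) on $F$ shows that only $a$ is best at $p$.

No exceptional price lies in our interval. So some $q$ with support $F$, at which only $a$ is best, has $\gamma(q)<\rho_0-2\kappa$. If $p$ is a vertex, take $q=p$.

For $y$ near $p$, multiply the coordinates in $F$ by $q_\theta/p_\theta$ and renormalize. The resulting belief $q'$ is near $q$. By Lemma 1(b), $a$ is best there and $\gamma(q')<\rho_0-2\kappa$. By compactness, every $y\in S_\rho\cap\Pi_a$ has such a companion $q'$, with the ratios $q'_\theta/y_\theta$ uniformly bounded above and away from zero.

Mix $y$ with $q'$ and apply Lemma 1(c). This yields a point of $S_{\rho-\delta}\cap\Pi_a$ within distance $C\delta$ of $y$. Using $2\delta$ in place of $\delta$, together with the quadratic bound on $u_a$,
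$$\delta D(y,\rho-\delta)\le v(y,\rho-2\delta)-v(y,\rho-\delta)\le u_a(y,\rho-2\delta)\le C\delta^2 .\qquad∎$$

We now use Caffarelli's (1977) theorem in the following form; see also Blank (2001). Let $u\ge0$ solve $\Delta u=g\,1_{\{u>0\}}$ in a ball, with $g$ Hölder continuous and bounded below by a positive constant. Suppose that the center is a free boundary point, and is the vertex of a truncated open cone in $\{u=0\}$. Then in a smaller ball, the free boundary is $C^{1,\beta}$ and $u$ is $C^{2,\beta}$ up to it, for some $\beta>0$. The radius and the norms depend only on the cone and on the bounds for $u$ and $g$.

**Claim 3.** *Let $y\in\partial\mathcal E_\rho$ and $\lambda=\rho+\xi(r\pi(y))$. Then*
$$\lim_{\delta\downarrow0}\frac{D(y,\rho-\delta)}{\delta}=\frac{|\nabla D(y,\rho)|^2}{2\lambda}>0 ,$$
*and the boundary gradient is jointly continuous in $(y,\rho)$.*

*Proof.* Let $y\in\Pi_a$. Near $y$, equation (7) has the required form, with $g=2[\rho+\xi(rv)]-2b\cdot\nabla u_a$, because $\nabla u_a$ is small and Hölder continuous. For all prices near $\rho$, the stopping region of $a$ is convex in beliefs and contains one fixed ball. So the cone condition holds uniformly near $y$.

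The theorem and the boundary Schauder estimates give uniform $C^{2,\beta}$ bounds for $u_a$, and $C^{1,\beta}$ bounds for $D$, up to the free boundary near $y$. Since $D$ is continuous in the price, so is its gradient up to the boundary. By Hopf's lemma, the boundary gradient is not zero.

Let $d(\delta)$ be the distance from $y$ to $S_{\rho-\delta}$. It is positive because $\gamma(y)=\rho$, and it is at most $C\delta$. Put $u(\delta)=u_a(y,\rho-\delta)$. Expanding at the nearest free boundary point gives
$$u(\delta)=(\lambda+o(1))\,d(\delta)^2,\qquad u'(\delta)=D(y,\rho-\delta)=(|\nabla D(y,\rho)|+o(1))\,d(\delta).$$
So $(\sqrt u)'\to|\nabla D|/(2\sqrt\lambda)$. It follows that $d(\delta)/\delta\to|\nabla D|/(2\lambda)$, which proves the claim. ∎

To finish, subtract the equations for $D$ at prices $\rho-\delta$ and $\rho$, and apply the Feynman–Kac formula on $\mathcal E_\rho$:
$$D(p,\rho-\delta)-D(p,\rho)=E\Big[e^{-R_T}D(p_T,\rho-\delta)+\int_0^Te^{-R_s}(h_\rho-h_{\rho-\delta})\,D(p_s,\rho-\delta)\,ds\Big].$$
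Divide by $\delta$. The first term converges boundedly, by Claims 2 and 3. In the second, $(h_\rho-h_{\rho-\delta})/\delta$ converges boundedly to $r^2f'(rv)D/f(rv)^2$. So the left derivative of $D$ is given by (2).

The right side of (2) is continuous in $\rho$. Indeed, its integrands are bounded and continuous, and $T(\rho')\to T(\rho)$ a.s. as $\rho'\to\rho$, with an integrable bound. A continuous function with a continuous left derivative is $C^1$. ∎

## C. OMITTED PROOFS: THE LIMITS OF THE LAW

### C.1 Proof of Proposition 4

(a) Let $\gamma_j$ be the choke price with $j$ batches, and set $\gamma_0=0$. The proof of Lemma 1(b) applies to each of these classes of policies. So each $\gamma_j$ is finite and continuous at $p$.

Put $\rho^*=\gamma_K(p)$, which is positive because no action is dominant. Let $j$ be the least index with $\gamma_j(p)=\rho^*$. For some $\varepsilon\in(0,\rho^*)$, we have $\gamma_{j-1}<\rho^*-\varepsilon$ on a ball around $p$ on which one action is best.

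Take a price $\rho\ge\rho^*-\varepsilon$, and a $j$-batch policy whose first batch has size $s$. Its later batches and its final choice gain nothing unless the first batch carries the posterior outside the ball. For small $s$, its net gain is thus at most $Ce^{-1/(Cs)}-\rho s<0$. So every profitable $j$-batch policy has $Q\ge s_0$, for some $s_0>0$ independent of $\rho$.

Profitable $j$-batch policies exist at prices arbitrarily close to $\rho^*$. Hence $v_K(p,\rho)\ge\pi(p)+s_0(\rho^*-\rho)$ for $\rho<\rho^*$, whereas $v_K(p,\rho)=\pi(p)$ for $\rho\ge\rho^*$. Demand jumps by at least $s_0$.

(b) Round any bounded stopping time up to a fine grid. This shows that $v_K\uparrow v$. The functions are convex in $\rho$ and the limit is $C^1$, so their subgradients converge uniformly on compact intervals. ∎

### C.2 Proof of Proposition 5

Choose $\eta\ne0$ with $\sum_\theta\eta_\theta=0$ and $\sum_\theta\eta_\theta\mu_\theta=0$. Then $\phi(p)=\sum_\theta\eta_\theta\log p_\theta$ is a nonzero linear function of the log-odds, and
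$$\phi(p_s)=\phi(p)-\tfrac s2\sum_\theta\eta_\theta|\mu_\theta|^2 .$$
Choose the sign of $\eta$ so that this never decreases.

Let action $0$ pay zero. Choose $m$ other actions so that $\Pi_0$ is a small simplex around the uniform belief. Orient it so that no facet is parallel to all the directions in which the signal moves that belief. If the simplex is small enough, this remains true at every point of its closure. The proof of Lemma 1(a) then gives $\gamma=\infty$ on $\partial\Pi_0$. The rest of Lemmas 1 and 2 does not use (★).

For every large $\rho$, the set $\{\gamma\le\rho\}\cap\Pi_0$ is therefore compact and nonempty. Let $p(\rho)$ maximize $\phi$ on it. Any belief in $\Pi_0$ with $\gamma<\rho$ is interior to this set, and so has a strictly smaller $\phi$. Thus $\gamma(p(\rho))=\rho$, and the posterior started at $p(\rho)$ never reaches such a belief.

At every price below $\rho$, the DM with prior $p(\rho)$ must then sample until the posterior leaves $\Pi_0$. This takes a quantity bounded away from zero. At every price above $\rho$, she buys nothing. So demand jumps at $p(\rho)$, and different values of $\rho$ give different priors. ∎
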